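# Optimal Local Argumentation Semantics for Finite Extended Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of the answer set semantics of a finite extended logic program a least fixpoint argumentation semantics can recover. We require its notions of attack to depend only on the two arguments involved, and the assumptions of its justified arguments to be true in all answer sets. If the opponent's attacks are inherited from subarguments, there is a greatest such semantics on programs with an answer set: the argumentation form of WFSX, with self-attacking undercutters ignored. Without inheritance there is no greatest one over minimal arguments. We characterise the union of all of them, and show that deciding its conclusions is $\Sigma_2^p$-complete. If non-minimal arguments are admitted, there is again a semantics with a greatest set of conclusions. Both optimal semantics are coNP-complete.

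## 1 Introduction

Argumentation explains the consequences of a logic program as the outcome of a dispute. A proponent offers a derivation that rests on default assumptions, and the derivation stands if every objection of the opponent can be answered [6]. In an extended logic program, an objection may *undercut* an assumption or *rebut* a conclusion [5, 13].

Schweimeier and Schroeder [16, 17] turned the rules of this dispute into parameters. A notion of attack $x$ for the opponent and a notion $y$ for the proponent define a least fixpoint semantics $J_{x/y}$. They compared the semantics arising from five particular notions. They also proved that one choice gives the well-founded semantics with explicit negation, WFSX [11]: the opponent may undercut, and the proponent may undercut or rebut.

Their definition allows far more than five notions of attack, and this suggests a question. WFSX is a sound but incomplete approximation of the answer set semantics [7]. *Can other rules of dispute do better, and is there a best choice?*

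We call a pair $x/y$ *sound* if the assumptions of its justified arguments are true in every answer set. If an attack could depend on the whole program, it could simply consult the answer sets. We therefore consider *local* notions of attack, for which the two arguments alone decide whether one attacks the other. All the particular notions in [16, 17] are local. A local notion need not be computable, and need not have anything to do with undercuts or rebuts.

The closest earlier work is that of Brewka and Gottlob [3]. They strengthen the well-founded semantics in several ways while remaining correct for *safe* conclusions, those with a common proof in all extensions. Our soundness is this criterion. Discounting self-defeating objections is also an old idea [8, 12, 13], developed recently in weak admissibility [2] and tenability [1]. We claim no novelty for it. These works propose particular semantics, whereas we prove bounds for all sound local pairs at once.

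Makinson and Schlechta [10, 15] show that directly sceptical inheritance cannot capture the intersection of extensions. Our results locate the corresponding limit exactly for the semantics $J_{x/y}$. Denecker, Marek and Truszczyński [4] solve an optimisation problem of similar spirit, for approximations of a lattice operator.

Our results, all for finite programs, are as follows.

1. Suppose that the opponent's attacks on a subargument count against the whole argument. Then there is a greatest sound local semantics on programs with an answer set. It differs from WFSX only in denying the opponent self-attacking arguments (Theorem 3).
2. Without this condition, and with the minimal arguments of [16], we characterise the arguments justified by some sound local pair (Theorem 5). No single pair justifies them all in every program (Theorem 8).
3. If non-minimal arguments are admitted, one explicit sound local pair draws every conclusion that any other does (Theorem 9).
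4. On signed programs with an answer set, no sound local pair improves on WFSX (Theorem 10).
5. The semantics in 1 and 3 are coNP-complete. Deciding whether some pair in 2 draws a given conclusion is $\Sigma_2^p$-complete (Theorem 12).

Section 2 fixes the definitions, and Section 3 proves the property behind all our bounds. Sections 4 to 6 treat the three settings. Section 7 compares the results with WFSX, and Section 8 determines their complexity.

## 2 Extended Logic Programming and Argumentation

We recall the framework of [16] and add the notions of locality and soundness.

### 2.1 Arguments and Answer Sets

**Definition 1.** Fix a countably infinite set of atoms. An *objective literal* is an atom $p$ or its explicit negation $\neg p$, with $\neg\neg p=p$. A *program* is a finite set of rules
$$L_0\gets L_1,\dots,L_m,\ not~L_{m+1},\dots,not~L_n$$
over objective literals. We call $L_0$ the *head* and $L_1,\dots,L_m$ the *premises* of the rule.

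A set $I$ of objective literals *blocks* the rule if it contains one of $L_{m+1},\dots,L_n$. We write $\Gamma_P I$ for the least set closed under the rules of $P$ not blocked by $I$, their default literals being ignored. An *answer set* of $P$ is a set $M=\Gamma_P M$ containing no pair $L,\neg L$.

**Definition 2.** An *argument* is a nonempty finite set of rules that can be listed as $\rho_1,\dots,\rho_n$ so that each premise of each rule is the head of a later rule. Its heads are its *conclusions*, $conc(A)$, and its default literals are its *assumptions*. A *subargument* is a subset that is an argument.

An argument is *minimal for $L$* if it concludes $L$ and no proper subargument does. It is *minimal* if it is minimal for some literal. $Args_P$ is the set of minimal arguments contained in $P$.

An argument *holds* in $I$ if $I$ blocks none of its rules, and *fails* in $I$ otherwise.

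In [16] an argument is the list itself. We identify lists with the same rules, and return to this point in Remark 1. A union of arguments is an argument. For a set $S$ of arguments, $conc(S)$ collects the conclusions of its members. The rules of a minimal argument have distinct heads, since the earlier of two rules with the same head could be deleted.

### 2.2 Notions of Attack

**Definition 3.** Let $A$ and $B$ be arguments.

1. $B$ *undercuts* $A$ if $conc(B)$ blocks a rule of $A$. This relation is denoted by $\mathsf u$.
2. $B$ *rebuts* $A$ if $L\in conc(B)$ and $\neg L\in conc(A)$ for some $L$.
3. $B$ *attacks* $A$ if it undercuts or rebuts $A$. This relation is denoted by $\mathsf a$.
4. $B$ is *conflict-free* if it does not attack itself. We write $\mathsf{cu}$ for the set of pairs $(B,A)\in\mathsf u$ with $B$ conflict-free.

The following facts are immediate from the definitions.

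- **(F1)** $L\in\Gamma_P I$ iff some minimal argument for $L$ in $P$ holds in $I$.
- **(F2)** If $A\subseteq P$ holds in an answer set $M$ of $P$, then $conc(A)\subseteq M$. Hence arguments in $P$ that hold in $M$ attack neither themselves nor each other.
- **(F3)** If $G$ is a conflict-free argument, then $conc(G)$ is an answer set of $G$. It remains one when rules that it blocks are added.
- **(F4)** Let $M\neq\emptyset$ be an answer set of $P$. The rules of $P$ that are not blocked by $M$ and have their premises in $M$ form an argument $B$ with $conc(B)=M$. Moreover, $M$ is an answer set of every $Q$ with $B\subseteq Q\subseteq P$.

**Definition 4.** A *notion of attack* $x$ gives a binary relation $x_P$ on $Args_P$ for each program $P$. It is *local* if $x_Q$ is the restriction of $x_P$ to $Args_Q$ whenever $Q\subseteq P$.

A local notion is thus a single relation on minimal arguments. It is *hereditary* if $(B,A')\in x$ and $A'\subseteq A$ imply $(B,A)\in x$.

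The notions $\mathsf u$, $\mathsf a$ and $\mathsf{cu}$ are local and hereditary.

### 2.3 Justified Arguments and Soundness

**Definition 5.** For $S\subseteq Args_P$, let $F_{P,x/y}(S)$ be the set of those $A\in Args_P$ such that every $x$-attacker of $A$ in $Args_P$ is $y$-attacked by a member of $S$. Put
$$J^0_{P,x/y}=\emptyset,\qquad J^{n+1}_{P,x/y}=F_{P,x/y}(J^n_{P,x/y}).$$
The union $J_{P,x/y}$ of these sets is the least fixpoint of $F_{P,x/y}$. Its members are the *justified* arguments. The *stage* of a justified argument is the least $n$ for which it lies in $J^n_{P,x/y}$.

We omit subscripts that are clear from the context. Making $x$ smaller can only make $J_{x/y}$ larger.

Definitions 4 and 5 can also be read with all arguments in place of the minimal ones. We then speak of pairs *over all arguments* and write $\hat J$ for $J$. Unless stated otherwise, pairs are over minimal arguments.

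**Definition 6.** A pair $x/y$ is *local* if $x$ and $y$ are. It is *sound* if, for every program $P$, every argument justified in $P$ holds in every answer set of $P$.

**Definition 7.** Let $\Gamma_s I$ be defined like $\Gamma_P I$, but discarding also the rules with a head $L$ such that $\neg L\in I$. Let $T_P$ be the least fixpoint of $\Gamma_P\Gamma_s$. The *WFSX model* of $P$ consists of $T_P$ and the default literals $not~L$ with $L\notin\Gamma_sT_P$.

We use one theorem of [16]: $conc(J_{P,\mathsf u/\mathsf a})=T_P$ for every $P$.

Soundness is guaranteed if the opponent always has a true objection to a false argument.

**Proposition 1.** *Suppose that whenever an argument in $P$ fails in an answer set $M$ of $P$, it has an $x$-attacker in $P$ that holds in $M$. Then $x/\mathsf a$ is sound. In particular, $\mathsf u/\mathsf a$ and $\mathsf{cu}/\mathsf a$ are sound. This holds both over minimal arguments and over all arguments.*

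**Proof.** Let $S$ be the set of arguments in $P$ that hold in $M$. An argument outside $S$ has an $x$-attacker in $S$, and by (F2) no member of $S$ attacks this attacker. So $F_{x/\mathsf a}(S)\subseteq S$, and the least fixpoint is contained in $S$. The notions $\mathsf u$ and $\mathsf{cu}$ satisfy the hypothesis by (F1) and (F2). □

## 3 Robust Arguments

Suppose that the proponent wins a dispute, and that we then delete rules which the proponent never used. If the notions of attack are local, the opponent gains no moves, so the proponent still wins. The proponent's arguments must therefore be true in the answer sets of the smaller program as well.

**Definition 8.** An argument $A\subseteq P$, not necessarily minimal, is *robust in $P$* if it holds in every answer set of every program $Q$ with $A\subseteq Q\subseteq P$.

A union of arguments that are robust in $P$ is robust in $P$. The definition is reminiscent of preservation under substructures modulo a core in model theory [14].

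**Proposition 2.** *Let $x/y$ be sound and local, over minimal arguments or over all arguments. List the arguments justified in $P$ as $A_1,\dots,A_m$, in any order of non-decreasing stage. Then $A_1\cup\dots\cup A_i$ is robust in $P$ for every $i$.*

**Proof.** Let $A_1\cup\dots\cup A_i\subseteq Q\subseteq P$. We show by induction on $j\le i$ that $A_j$ is justified in $Q$.

Let $B$ be an $x$-attacker of $A_j$ in $Q$. By locality it is one in $P$. So it is $y$-attacked in $P$ by some $A_k$ of smaller stage, and then $k<j$. By the induction hypothesis $A_k$ is justified in $Q$, and by locality it $y$-attacks $B$ there. This completes the induction.

By soundness, $A_1,\dots,A_i$ hold in every answer set of $Q$. □

## 4 Hereditary Notions of Attack

If $x$ is hereditary, no argument is justified before its subarguments, so the proponent advances one rule at a time. A conflict-free objection to the new rule that has not been refuted can then be made true by deleting other rules. Such an objection can never be soundly ignored.

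**Theorem 3.** *Let $x/y$ be sound and local, with $x$ hereditary. If $P$ has an answer set, then*
$$J_{P,x/y}\subseteq J_{P,\mathsf{cu}/\mathsf a}.$$
*Thus, on programs with an answer set, $\mathsf{cu}/\mathsf a$ gives the greatest semantics of this kind.*

**Proof.** Write $J=J_{P,\mathsf{cu}/\mathsf a}$, and suppose that the inclusion fails. Take the least $n$ with $J^{n+1}_{x/y}\not\subseteq J$, and choose $A\in J^{n+1}_{x/y}-J$ with as few rules as possible. Since $x$ is hereditary, every minimal argument contained in $A$ lies in $J^{n+1}_{x/y}$. Those different from $A$ therefore lie in $J$.

List $A$ as $\rho_1,\dots,\rho_k$ as in Definition 2, without repetitions. For $i\ge2$, the argument $\{\rho_i,\dots,\rho_k\}$ contains a minimal argument for the head of $\rho_i$. This argument contains $\rho_i$, because the heads in $A$ are distinct. Hence
$$A-\{\rho_1\}\subseteq\textstyle\bigcup J.$$

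Since $A\notin J=F_{\mathsf{cu}/\mathsf a}(J)$, some conflict-free $B\in Args_P$ undercuts $A$ and is attacked by no member of $J$. Rebutting is symmetric, so $B$ rebuts no member of $J$. Nor does $B$ undercut a member of $J$, for $J$ would have to answer this $\mathsf{cu}$-attack by attacking $B$. In particular, the rule of $A$ blocked by $conc(B)$ is $\rho_1$.

By Proposition 1 the members of $J$ hold in an answer set of $P$, so by (F2) there are no attacks among them. Thus $G=B\cup\bigcup J$ is conflict-free. By (F3), $conc(G)$ is an answer set of $Q=G\cup\{\rho_1\}$, and $A$ fails in it.

But $A\cup\bigcup J^n_{x/y}\subseteq Q\subseteq P$. This contradicts Proposition 2, applied to a list in which $A$ is the first argument of stage $n+1$. □

**Corollary 4.** *Let $P$ have an answer set, and let all its minimal arguments be conflict-free. Then every sound local pair with hereditary $x$ satisfies $J_{P,x/y}\subseteq J_{P,\mathsf u/\mathsf a}$.*

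## 5 Arbitrary Local Notions of Attack

Without heredity, an argument may be justified before its parts, because the parts protect each other. We first show that, for a single program, Proposition 2 is the only restriction.

**Definition 9.** A *robust chain* in $P$ is a sequence $A_1,\dots,A_m$ in $Args_P$ such that each $A_1\cup\dots\cup A_i$ is robust in $P$. We write $R_P$ for the set of arguments that occur in robust chains.

**Theorem 5.** *Let $P$ be a program. Every sound local pair satisfies $J_{P,x/y}\subseteq R_P$. Some sound local pair, depending on $P$, satisfies $J_{P,x/y}=R_P$.*

**Proof.** The inclusion is Proposition 2.

Concatenating robust chains, and dropping later repetitions of a member, gives a robust chain. So $R_P$ can be listed without repetitions as a robust chain $A_1,\dots,A_m$. Define
$$x=\{(B,A)\mid B\not\subseteq P\}\cup\{(A,A)\mid A\neq A_1\},\qquad y=\{(A_{i-1},A_i)\mid 1<i\le m\},$$
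where the condition $A\neq A_1$ is omitted if $m=0$.

Let $Q$ be any program, and let $Q'=\bigcup Args_Q$. By (F1), $Q$ and $Q'$ have the same answer sets.

If $Q'\not\subseteq P$, some argument in $Args_Q$ $x$-attacks every argument and has no $y$-attacker. Then nothing is justified in $Q$.

If $Q'\subseteq P$, the only $x$-attacks in $Q$ are the self-attacks. So the justified arguments form the longest initial segment of the chain whose members are contained in $Q$. If this segment is nonempty, its union is robust in $P$ and contained in $Q'$. Its members therefore hold in all answer sets of $Q'$, and hence of $Q$.

Thus $x/y$ is sound. Taking $Q=P$ gives $J_{P,x/y}=R_P$. □

The pair just constructed is tailored to $P$ and of no use elsewhere. The next construction gives pairs that extend $\mathsf{cu}/\mathsf a$, and hence WFSX, on every program.

**Proposition 6.** *Let $\mathcal A$ be a set of minimal arguments. For each $A\in\mathcal A$, let $Q_A$ be a program in which $A$ is robust. Put*
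$$x=\mathsf{cu}-\{(B,A)\mid A\in\mathcal A,\ B\subseteq Q_A\}.$$
*Then $x/\mathsf a$ is sound and local, and it justifies each $A\in\mathcal A$ in $Q_A$.*

**Proof.** Locality is clear, and $A\in\mathcal A$ has no $x$-attacker in $Q_A$.

We verify the hypothesis of Proposition 1. Let $A\in Args_P$ fail in an answer set $M$ of $P$. For each assumption $not~L$ of $A$ with $L\in M$, choose a minimal argument $B_L\subseteq P$ for $L$ that holds in $M$. Each $B_L$ is a $\mathsf{cu}$-attacker of $A$. Suppose that none is an $x$-attacker. Then $A\in\mathcal A$, and $Q=A\cup\bigcup_L B_L$ is contained in $Q_A$.

Let $M'=\Gamma_QM$. Then $M'\subseteq\Gamma_PM=M$, and $M'$ contains each of the literals $L$ above. So $M'$ and $M$ block the same rules of $A$, and neither blocks a rule of any $B_L$. Hence $\Gamma_QM'=\Gamma_QM=M'$. Thus $M'$ is an answer set of $Q$ in which $A$ fails, contradicting the robustness of $A$ in $Q_A$. □

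As long as the proponent's replies are real attacks, every gain on a given program can be obtained in this way.

**Corollary 7.** *Let $x/y$ be sound and local with $y\subseteq\mathsf a$, and let $P$ have an answer set. Then there is a sound local pair $x'/\mathsf a$ with $x'\subseteq\mathsf{cu}$ and $J_{P,x/y}\subseteq J_{P,x'/\mathsf a}$.*

**Proof.** For $A\in J_{P,x/y}$ of stage $n+1$, let $Q_A$ be the union of the arguments in $Args_P$ attacked by no member of $J^n_{P,x/y}$. By soundness and (F2), $A\subseteq Q_A$.

An attack is always directed at a single rule, so no argument in $Q_A$ is attacked by a member of $J^n_{P,x/y}$. Since $y\subseteq\mathsf a$, it follows that $A$ has no $x$-attacker in $Q_A$. So $A$ is justified in every program between $A$ and $Q_A$, and is robust in $Q_A$.

Let $x'$ be given by Proposition 6 for these programs. An $x'$-attacker of $A$ in $P$ is not contained in $Q_A$, so it is attacked by a member of $J^n_{P,x/y}$. The inclusion follows by induction on the stage. □

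Improvements that are sound separately need not be sound together.

**Theorem 8.** *There is no greatest sound local semantics over minimal arguments. More precisely, there are programs $P_1,P_2$, each with an answer set and without explicit negation, and an atom $p$, such that:*

1. *for $k=1,2$, some sound local pair $x_k/\mathsf a$ concludes $p$ in $P_k$, where $x_k\subseteq\mathsf{cu}$ is invariant under permutations of the atoms;*
2. *no sound local pair concludes $p$ in both programs.*

**Proof.** Let
$$\begin{aligned}
A&=\{\,p\gets s_1,s_2,not~t_1;\quad s_1\gets not~t_1;\quad s_2\gets not~t_2\,\},\\
P_1&=A\cup\{\,t_1\gets not~s_2;\quad t_2\gets not~s_1,not~t_1\,\},\\
P_2&=A\cup\{\,t_2\gets not~s_1;\quad t_1\gets not~s_2,not~t_2\,\}.
\end{aligned}$$
Both programs have the answer set $\{p,s_1,s_2\}$.

The argument $A$ is robust in $P_1$. Indeed, let $M$ be an answer set of a program between $A$ and $P_1$. If $t_1\in M$, then $s_2\notin M$, so $t_2\in M$. This is impossible, because $t_1$ blocks the only rule for $t_2$. If $t_2\in M$, then $s_1\notin M$, so $t_1\in M$, which we have just excluded. Exchanging the indices shows that $A$ is robust in $P_2$.

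No other minimal argument is robust in either program. The arguments for $t_1$ and $t_2$ fail in $\{p,s_1,s_2\}$. The argument for $s_i$ fails in $\{t_i\}$, which is an answer set of the program consisting of the rules for $s_i$ and $t_i$.

*Part 1.* A permutation of the atoms that maps $A$ to itself fixes $p,t_1,s_1,s_2,t_2$. So the assignment $Q_{\pi A}=\pi P_k$, for all permutations $\pi$, is well defined. Proposition 6 gives the required $x_k$.

*Part 2.* Suppose that a sound local pair $x/y$ concludes $p$ in both programs. Then each has an argument of stage 1. By Proposition 2 this argument is robust, so it is $A$. Thus no member of $Args_{P_1}\cup Args_{P_2}$ $x$-attacks $A$. This set contains all minimal arguments of
$$P_\times=A\cup\{\,t_1\gets not~s_2;\quad t_2\gets not~s_1\,\}.$$
So $A$ is justified in $P_\times$. But it fails in the answer set $\{t_1,t_2\}$ of $P_\times$. □

The choice between $\pi P_1$ and $\pi P_2$ can be made separately for each copy $\pi A$. This gives continuum many sound local extensions of WFSX, no two of which have a common sound local extension.

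**Remark 1.** There is no greatest semantics for arguments as lists either. The argument $A$ then has two orderings, and we use the three programs
$$A\cup\{\,e_k\gets not~s_2;\quad t_1\gets e_k;\quad t_2\gets not~s_1,not~e_k\,\},\qquad k=1,2,3.$$
As above, $A$ is the only robust minimal argument in each, so each program has a sound local pair concluding $p$. If one pair concluded $p$ in all three, the same ordering of $A$ would be unattacked in two of them, say $k$ and $l$. It would then be justified in the program consisting of $A$, the rules for $e_k$ and $t_1$ from program $k$, and the rule for $t_2$ from program $l$. That program has the answer set $\{e_k,t_1,t_2\}$.

## 6 Non-Minimal Arguments

In [16], minimality is introduced as a convenience. For our question it is decisive. In $P_\times$ the two objections to $A$ succeed only together, and no minimal argument contains both. Over all arguments, the opponent can be required to present a complete case.

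**Definition 10.** $B$ *stably undercuts* $A$, written $(B,A)\in\mathsf{st}$, if $(B,A)\in\mathsf{cu}$ and $conc(B)$ is an answer set of $A\cup B$. The *core* $K_P$ of a program $P$ is the union of all arguments that are robust in $P$.

In other words, a conflict-free undercutter is stable if it blocks, or concedes the head of, every rule of $A$ whose premises it concludes. This is a local condition and can be checked in polynomial time. The core is either empty or the largest robust argument.

**Theorem 9.** *Over all arguments, the pair $\mathsf{st}/\mathsf a$ is sound and local. For every program $P$:*

1. *every argument justified by a sound local pair, over minimal arguments or over all arguments, is contained in $K_P$;*
2. *$conc(\hat J_{P,\mathsf{st}/\mathsf a})=conc(K_P)$;*
3. *if $P$ has an answer set, then $\hat J_{P,\mathsf{st}/\mathsf a}$ is the set of all arguments contained in $K_P$.*

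*Thus $\mathsf{st}/\mathsf a$ draws every conclusion of every sound local pair. On programs with an answer set it also justifies every argument that such a pair justifies.*

**Proof.** Let $A\subseteq P$ fail in an answer set $M$ of $P$. The argument $B$ of (F4) holds in $M$ and stably undercuts $A$. Soundness follows from Proposition 1.

*Part 1.* By Proposition 2, the union of the justified arguments is empty or robust.

For Parts 2 and 3, the inclusions from left to right follow from Part 1. We may assume that $K=K_P$ is nonempty.

*Part 2.* If $B\subseteq P$ stably undercut $K$, then $K$ would fail in an answer set of $K\cup B$. This is impossible, as $K$ is robust. So $K$ is justified at stage 1.

*Part 3.* Let $A\subseteq K$ be an argument, and let $B\subseteq P$ stably undercut $A$. It suffices to show that $K$ attacks $B$. Suppose that it does not.

The argument $K$ holds in an answer set of $P$, so it is conflict-free. Let $M=\Gamma_{K\cup B}(conc(B))$. Since $B$ is conflict-free,
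$$conc(B)\subseteq M\subseteq conc(B)\cup conc(K).$$
The right-hand side contains no pair $L,\neg L$, and $conc(K)$ blocks no rule of $K\cup B$. So $M$ and $conc(B)$ block the same rules of $K\cup B$, and $M$ is an answer set of $K\cup B$. Since $B$ undercuts $A$, the argument $K$ fails in $M$. This contradicts its robustness. □

## 7 Relationship to WFSX

We now identify programs on which WFSX cannot be improved in any of the three settings. The following definition adapts Kunen's signings [9], treating explicit negation as a change of side.

**Definition 11.** A program is *signed* if the objective literals can be divided into two sides so that:

1. $L$ and $\neg L$ always lie on opposite sides;
2. the premises of a rule lie on the side of its head;
3. the literals under $not$ in a rule lie on the side opposite to its head.

**Theorem 10.** *Let $P$ be signed and have an answer set. Let $A$ be justified in $P$ by a sound local pair, over minimal arguments or over all arguments. Then all assumptions and conclusions of $A$ belong to the WFSX model of $P$.*

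**Proof.** We delete the rules that WFSX rebuts, and then form the two extreme answer sets familiar from the theory of signed programs [19].

Let $T=T_P$ and $N=\Gamma_sT$. Let $Q$ consist of the rules of $P$ whose head $L$ satisfies $\neg L\notin T$. Take an answer set $M$ of $P$. Since $\mathsf u/\mathsf a$ is sound, $T\subseteq M$. So $Q$ contains every rule of $P$ with its head in $M$. In particular it contains $K_P$ and all rules with heads in $T$. Hence
$$\Gamma_QT=N,\qquad\Gamma_QN=\Gamma_PN=T.$$

Let $E$ be one side of the signing. The set $(\Gamma_QI)\cap E$ depends only on $I-E$, and $(\Gamma_QI)-E$ depends only on $I\cap E$. Therefore
$$M_1=(T\cap E)\cup(N-E),\qquad M_2=(N\cap E)\cup(T-E)$$
are fixpoints of $\Gamma_Q$. A complementary pair in either set would consist of some $L\in T$ and $\neg L\in N$. This is impossible, because $Q$ has no rule for $\neg L$. So $M_1$ and $M_2$ are answer sets of $Q$.

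By Theorem 9, $A\subseteq K_P$. Since $K_P$ is robust, $A$ holds in $M_1$ and in $M_2$. As $N\subseteq M_1\cup M_2$, it holds in $N$. So its assumptions are in the WFSX model, and its conclusions lie in $\Gamma_PN=T$. □

The programs of Figure 1, together with $P_1$ from Theorem 8, separate the semantics we have found. Each has an answer set. Following [3], we call a literal *safe* if some argument for it holds in all answer sets.

| $P_3$ | $P_4$ | $P_5$ |
|---|---|---|
| $g\gets not~t$ | $s_1\gets not~t_1$ | $\neg p$ |
| $t\gets v,w$ | $s_2\gets not~t_2$ | $p\gets not~v$ |
| $v\gets not~w$ | $t_1\gets not~s_2$ | $v\gets not~w$ |
| $w\gets not~v$ | $t_2\gets not~s_1,not~t_1$ | $w\gets not~v$ |

*Figure 1: Separating programs*

**Example 1.** In $P_3$ every argument is undercut, so $T_{P_3}=\emptyset$. The only minimal argument concluding $t$ undercuts itself. Hence $\mathsf{cu}/\mathsf a$ concludes $g$.

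**Example 2.** In $P_1$ every minimal argument has a conflict-free undercutter, so $J_{\mathsf{cu}/\mathsf a}=\emptyset$. However, $p\in conc(R_{P_1})$.

**Example 3.** The program $P_4$ is $P_1$ without the rule for $p$. The proof of Theorem 8 shows that no minimal argument is robust in $P_4$, while the rules for $s_1$ and $s_2$ together are. So $R_{P_4}=\emptyset$, but $\mathsf{st}/\mathsf a$ concludes $s_1$ and $s_2$.

**Example 4.** The only answer set of $P_5$ is $\{\neg p,v\}$, so $v$ is safe. The program is signed, with $p,w,\neg v$ on one side, and $T_{P_5}=\{\neg p\}$. By Theorem 10, no sound local pair concludes $v$. Thus none performs this single step of contraposition.

**Theorem 11.** *For every program $P$ with an answer set,*
$$T_P\ \subseteq\ conc(J_{P,\mathsf{cu}/\mathsf a})\ \subseteq\ conc(R_P)\ \subseteq\ conc(\hat J_{P,\mathsf{st}/\mathsf a})\ \subseteq\ \{L\mid L\text{ is safe}\}.$$
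*Each inclusion is strict for some such program.*

**Proof.** The first inclusion holds because $\mathsf{cu}\subseteq\mathsf u$. The others follow from Theorems 5 and 9. Examples 1 to 4 give strictness. □

## 8 Complexity

WFSX can be computed in polynomial time, and truth in all answer sets is in coNP. The middle term of Theorem 11 is harder than both, unless the polynomial hierarchy collapses.

**Theorem 12.** *Given a program $P$ and an objective literal $L$, it is*

1. *coNP-complete to decide whether $L\in conc(J_{P,\mathsf{cu}/\mathsf a})$;*
2. *coNP-complete to decide whether $L\in conc(\hat J_{P,\mathsf{st}/\mathsf a})$;*
3. *$\Sigma_2^p$-complete to decide whether some sound local pair over minimal arguments concludes $L$ in $P$.*

*Hardness holds for programs that have an answer set and no explicit negation.*

**Proof.** The proof is given in the Appendix. □

**Corollary 13.** *Consider the sound local pairs with hereditary $x$ whose conclusions can be computed in polynomial time. Unless $\mathrm P=\mathrm{NP}$, none of them draws all conclusions of all the others on programs with an answer set.*

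**Proof.** Fix a program $Q$. Let $(B,A)\in x^Q$ if $B$ is minimal for some $L$ such that $not~L$ is an assumption of $A$, and $B$ is conflict-free or $B\not\subseteq Q$. This notion is local and hereditary, and $x^Q/\mathsf a$ is sound by Proposition 1. On $Q$ it is contained in $\mathsf{cu}$, so there $x^Q/\mathsf a$ draws all conclusions of $\mathsf{cu}/\mathsf a$.

The conclusions of $x^Q/\mathsf a$ in an input $P$ can be computed stage by stage in polynomial time. Let $P'$ consist of the rules of $P$ that are not blocked by $conc(J^n)$ and whose heads it does not contradict. Then $conc(J^{n+1})=\Gamma_PN$, where $N$ is the set of literals $L$ that have a minimal argument in $P'$ other than the self-attacking minimal arguments for $L$ in $Q$.

Minimal arguments for $L$ are incomparable under inclusion. So $L\in N$ iff $L\in\Gamma_{P'-D}\emptyset$ for some $D\subseteq Q$ meeting all the excluded arguments for $L$. Since $Q$ is fixed, there are only constantly many sets $D$.

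A pair that drew all conclusions of all the pairs $x^Q/\mathsf a$ would, by Theorem 3, have exactly the conclusions of $\mathsf{cu}/\mathsf a$ on programs with an answer set. These are coNP-hard by Theorem 12. □

## 9 Conclusion and Further Work

We have determined the limits of sound local least fixpoint argumentation on finite programs with an answer set. With hereditary attacks, the only possible gain over WFSX comes from ignoring self-attacking objections. With arbitrary local attacks on minimal arguments, the possible gains are described by robust chains, but they cannot all be combined. With non-minimal arguments, stable undercuts achieve all of them at once. Even this semantics misses some safe conclusions, and on signed programs it draws no more conclusions than WFSX.

Our soundness condition concerns the assumptions of a justified argument. Requiring only its conclusions to be true would allow, for instance, the argument $\{p\gets not~p\}$ to be justified in every program containing it. We have not determined the hereditary optimum, if there is one, under that weaker condition. We have also left aside infinite programs, priorities between rules, and dialogues in which a move may depend on more than the preceding move.

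## Appendix

**Proof of Theorem 12.** In the reductions, $\psi$ is a CNF formula with clauses numbered $1,\dots,q$. For each propositional literal $\lambda$ over its variables we use an atom $[\lambda]$, and $\bar\lambda$ denotes the opposite literal.

*Membership in 1.* Write $J=J_{P,\mathsf{cu}/\mathsf a}$. We claim that $L\notin conc(J)$ iff there is a set $\mathcal B\subseteq Args_P$ of at most $|P|$ conflict-free arguments such that, for $U=\Gamma_P(conc(\mathcal B))$:

- $L\notin U$;
- $U$ neither blocks a rule of a member of $\mathcal B$ nor contradicts the head of one.

These conditions can be checked in polynomial time.

Given such a set $\mathcal B$, we show $conc(J^n)\subseteq U$ by induction on $n$. If this holds for $n$, no member of $J^n$ attacks a member of $\mathcal B$. So no member of $\mathcal B$ undercuts a member of $J^{n+1}$, and $conc(J^{n+1})\subseteq U$. Hence $L\notin conc(J)$.

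Conversely, let $L\notin conc(J)$. Consider the conflict-free members of $Args_P$ that are attacked by no member of $J$. For each literal concluded by one of them, put one such argument into $\mathcal B$. A minimal argument that holds in $conc(\mathcal B)$ has all its $\mathsf{cu}$-attackers attacked by members of $J$, so it lies in $J$. By (F1), $U\subseteq conc(J)$, and both conditions follow.

*Membership in 2.* For $G\subseteq P$, call a rule $\rho\in G$ *removable* if one of the following holds:

- some premise of $\rho$ is not in $\Gamma_G\emptyset$;
- $\rho$ is blocked by an answer set of some $Q$ with $G\subseteq Q\subseteq P$.

Removability has certificates that can be checked in polynomial time. If $K_P\subseteq G$, then no rule of $K_P$ is removable. If no rule of $G$ is removable, then $G$ is empty or a robust argument, so $G\subseteq K_P$.

Thus every maximal sequence of removals starting from $P$ ends in $K_P$. Hence $L\notin conc(K_P)$ iff some sequence of at most $|P|$ removals deletes all rules with head $L$. By Theorem 9, the problem is in coNP.

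*Hardness in 1 and 2.* Consider the program
$$\begin{array}{ll}
g\gets not~t, &\\
t\gets k_1,\dots,k_q, &\\
k_j\gets[\lambda] &\text{for each }\lambda\text{ in clause }j,\\
{[\lambda]}\gets not~[\bar\lambda] &\text{for each }\lambda.
\end{array}$$
Every truth assignment gives an answer set, which contains $g$ iff the assignment falsifies $\psi$. So if $\psi$ is satisfiable, no sound pair concludes $g$.

Suppose that $\psi$ is unsatisfiable. An argument concluding $t$ concludes an atom $[\lambda]$ from every clause. It therefore concludes some pair $[\lambda],[\bar\lambda]$, and undercuts itself. So $\{g\gets not~t\}$ has no $\mathsf{cu}$-attacker and no $\mathsf{st}$-attacker, and both semantics conclude $g$.

*Membership in 3.* By Theorem 5, the question is whether $L\in conc(R_P)$. A member of a robust chain that contributes no new rule can be dropped without losing a conclusion. So it suffices to guess a chain of length at most $|P|$. The robustness of its initial unions is a coNP condition.

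*Hardness in 3.* Divide the variables of $\psi$ into *outer* variables $z_1,\dots,z_n$, with $n\ge1$, and *inner* variables. It is $\Sigma_2^p$-complete to decide whether some assignment $\tau$ to the outer variables has no extension satisfying $\psi$ [18]. Write $\gamma$ for $not~c_1,\dots,not~c_n$, and let $P$ be
$$\begin{array}{ll}
g\gets c_1,\dots,c_n, &\\
c_i\gets not~[\lambda] &\text{for }\lambda\in\{z_i,\bar z_i\},\\
{[\lambda]}\gets k_1,\dots,k_q,\ \gamma &\text{for outer }\lambda,\\
{[\lambda]}\gets not~[\bar\lambda],\ \gamma &\text{for inner }\lambda,\\
k_j\gets not~[\bar\lambda],\ \gamma &\text{for outer }\lambda\text{ in clause }j,\\
k_j\gets[\lambda],\ \gamma &\text{for inner }\lambda\text{ in clause }j.
\end{array}$$
This program has the answer set $M_0=\{g,c_1,\dots,c_n\}$. For an assignment $\tau$ to the outer variables, let $A_\tau$ consist of the rule for $g$ and the rules $c_i\gets not~[\lambda]$ with $\lambda$ true under $\tau$. It is a minimal argument for $g$.

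Suppose that $\tau$ has no satisfying extension. We show that $A_\tau$ is robust, so that $g\in conc(R_P)$. Assume that it fails in an answer set $M$ of a program between $A_\tau$ and $P$. Then $M$ contains $[\lambda]$ for some outer $\lambda$. By the only rule for this atom, $M$ contains every $k_j$ and no $c_i$. As the program contains $A_\tau$, it follows that $[\lambda]\in M$ for *every* $\lambda$ true under $\tau$.

Each $k_j$ is derived by some rule. So clause $j$ contains either an outer $\lambda$ with $[\bar\lambda]\notin M$, which is then true under $\tau$, or an inner $\lambda$ with $[\lambda]\in M$. The set $M$ contains no two opposite inner atoms. Hence $\tau$ has a satisfying extension, a contradiction.

Now suppose that every $\tau$ has a satisfying extension. We show that no minimal argument $A$ is robust, so that $R_P=\emptyset$. If $A$ contains a rule with $\gamma$ in its body, it fails in $M_0$. Otherwise, since its heads are distinct, $A\subseteq A_\tau$ for some $\tau$, and $A$ contains a rule for some $c_i$.

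Fix a satisfying extension of $\tau$. Let $Q$ consist of $A_\tau$, the rules for the atoms $[\lambda]$ with $\lambda$ true, and, for each $j$, a rule for $k_j$ belonging to a true literal of clause $j$. Then
$$\{[\lambda]\mid\lambda\text{ true}\}\cup\{k_1,\dots,k_q\}$$
is an answer set of $Q$: it blocks exactly the rules for the $c_i$, and the remaining rules derive the inner atoms, then the $k_j$, and then the outer atoms. The argument $A$ fails in this answer set, so it is not robust. □
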